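# Sharp maximum entropy theorems for TC and DC kernels of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tuned-correlated (TC) and diagonal-correlated (DC) kernels are standard priors for impulse response estimation. Zorzi generalized them to any order $\delta$. For $\delta=2$ and uniform sampling, he factorized the inverse kernel matrix and proved that the kernel matrix is the maximum entropy extension of its five central diagonals. We strengthen this theorem in three ways, for every order. First, for any set of sampling times, we find all the patterns of entries from which maximum entropy recovers the kernel. Second, we prove that the band of width $m$ gives the most accurate extension among all patterns of treewidth at most $m$. This holds for every totally nonnegative covariance matrix. Third, we determine the entropy gap per sample of every band up to an absolute additive constant. As a consequence, the TC kernel of order $\delta$ and decay rate $\beta$ needs bandwidth $\delta$ for exact recovery, while the threshold for approximate recovery is $2\delta\sqrt\beta/(1+\sqrt\beta)$. We also give closed form factorizations of the inverse for all orders.

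## 1 Introduction

In kernel-based system identification, the unknown impulse response is given a Gaussian prior whose covariance, or kernel, expresses decay and smoothness [22, 7]. The TC and DC kernels are common choices. Their matrices are the maximum entropy extensions, in the sense of Dempster [10], of their tridiagonal parts [2, 3]. For TC this remains true under nonuniform sampling [5]. The associated factorizations of the inverse speed up the evaluation of the marginal likelihood [6, 3]. Recent algorithms based instead on semiseparable structure can be found in [19, 21].

Building on the filtering viewpoint of [18], Zorzi [29] defined smoother kernels TC$\delta$ and DC$\delta$. His Theorems 6.1 and 6.2 state that TC2 and DC2, sampled at $1,\dots,T$, are the maximum entropy extensions of their bands of width two. For these two kernels he also computed the determinant and the Cholesky factor of the inverse. For $\delta>2$ he proved that the inverse has bandwidth $\delta$, leaving a $\delta\times\delta$ block of the factorization undetermined. Banded inverses also arise for the Markov kernels of Chen [4].

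By Dempster's criterion, bandedness already implies that the band of width $\delta$ suffices on a uniform grid, and we do not count this as new. It does not tell which entries are needed on other grids, which entries are best when too few can be prescribed, or how large the error then is. We answer these questions.

- Theorem 4.1 gives a necessary and sufficient condition for exact recovery, for every order, sampling set and pattern. Zorzi's two theorems are its sufficiency part for $\delta=2$, a uniform grid and a band.
- Theorem 5.1 shows that no pattern of treewidth $m$ does better than the band of width $m$. Neither does any triangular factor of the inverse with $m$ off-diagonal entries per column, under any ordering of the variables.
- Theorem 6.1 evaluates the error of the band, with constants independent of the order, the bandwidth and the hyperparameters. Corollary 6.1 locates the least treewidth that achieves a given accuracy.

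Some related work lies outside system identification. Fallat et al. [12] describe all the conditional independences of Gaussian vectors whose inverse covariance has nonpositive off-diagonal entries. This class excludes our kernels when $\delta\ge2$. The best pattern of treewidth one is given by the rule of Chow and Liu [8]. Sparse triangular factors are known as Vecchia approximations [28]; their best entries for a given support are found in [25], and orderings are compared numerically in [15].

For TC$\delta$, the determinants we use are those of a last passage percolation model. The constant $2\sqrt\beta/(1+\sqrt\beta)$ and the corresponding phase transition as $\delta\to\infty$ are known there [26, 1, 24]. We borrow from that field an inequality that follows from an identity of Rains [23]. What Theorem 6.1 adds is a nonasymptotic estimate of the ratio of consecutive determinants, uniform in all parameters.

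Section 2 defines the kernels and studies their minors. Section 3 contains the closed form factorizations. Exact recovery is characterized in Section 4, the optimality of the band is proved in Section 5, and its error is estimated in Section 6. Section 7 concludes.

*Notation.* We set $\mathbb N=\{1,2,\dots\}$. Calligraphic letters are matrices indexed by $\mathbb N$, and $\operatorname{Tpl}(a)$ is the lower triangular Toeplitz matrix with first column $a$. The submatrix of $X$ with rows $I$ and columns $J$, both in increasing order, is $X[I,J]$, and $X[I]=X[I,I]$. A matrix is *totally nonnegative* if all its minors are nonnegative. A partition $\lambda$ has size $|\lambda|$, conjugate $\lambda'$ and $\ell(\lambda)=\lambda'_1$ parts. We write $h_k$ for the complete symmetric polynomials, with $h_k=0$ for $k<0$, and $s_\lambda$, $s_{\lambda/\nu}$ for the Schur and skew Schur polynomials.

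## 2 TC and DC kernels of arbitrary order

Fix $0<\beta<1$, $\delta\in\mathbb N$ and $\alpha_1,\dots,\alpha_\delta\in(0,\beta^{-1/2})$. Let $\mathcal F_\alpha=\operatorname{Tpl}(1,-\alpha,0,\dots)$ and $\mathcal D=\operatorname{diag}(\beta^{-1},\beta^{-2},\dots)$. We study the kernel
$$
\mathcal K=(\mathcal G^{-1})^\top\mathcal D^{-1}\mathcal G^{-1},\qquad \mathcal G=\mathcal F_{\alpha_1}\cdots\mathcal F_{\alpha_\delta}. \tag{1}
$$
Up to a positive factor, which we omit, TC$\delta$ is the case in which all $\alpha_i=1$. DC$\delta$ is the case $\alpha_1=\dots=\alpha_{\delta-1}=1$, $\alpha_\delta=\alpha$, because $(1-\alpha)\mathcal F_1^{\delta-1}+\alpha\mathcal F_1^\delta=\mathcal F_1^{\delta-1}\mathcal F_\alpha$. The endpoint $\alpha=0$ of that family is the TC kernel of order $\delta-1$.

Put $x_i=\alpha_i\sqrt\beta\in(0,1)$. Symmetric polynomials are evaluated at $x=(x_1,\dots,x_\delta)$ unless stated otherwise. Since $[\mathcal G^{-1}]_{k,t}=h_{k-t}(\alpha_1,\dots,\alpha_\delta)$, we have
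$$
[\mathcal K]_{t,s}=\beta^{(t+s)/2}[\mathcal H^\top\mathcal H]_{t,s},\qquad [\mathcal H]_{k,t}=h_{k-t}. \tag{2}
$$

### 2.1 Prediction polynomials

Define
$$
A(z)=\prod_{i=1}^\delta(1+x_iz),\qquad 
\langle f,g\rangle=\frac1{2\pi}\int_0^{2\pi}\frac{f(e^{\mathrm i\vartheta})\overline{g(e^{\mathrm i\vartheta})}}{|A(e^{\mathrm i\vartheta})|^2}\,d\vartheta .
$$
Let $\Gamma_n$ be the Gram matrix of $1,z,\dots,z^{n-1}$, and let $d_n=\det\Gamma_n$, $d_0=1$. Since $1/A(z)=\sum_k h_k(-z)^k$, the matrix $K=\mathcal K[\{1,\dots,T\}]$ satisfies
$$
K=\Omega\,\Gamma_T\,\Omega,\qquad \Omega=\operatorname{diag}\big((-\sqrt\beta)^t\big)_{t=1}^T. \tag{3}
$$
Let $A_n$ be the real polynomial attaining
$$
v_n=\min\{\|f\|^2:\ \deg f\le n,\ f(0)=1\}. \tag{4}
$$
The following facts are classical [27, Chapter 1]. We have $v_n=d_{n+1}/d_n$, and the coefficients of $A_n$ form the first column of $v_n\Gamma_{n+1}^{-1}$. The polynomial $A_n$ is orthogonal to $z,\dots,z^n$ and has no zero in the closed unit disc. If $k_n$ is its coefficient of $z^n$, then
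$$
A_n(z)=A_{n-1}(z)+k_nz^nA_{n-1}(1/z). \tag{5}
$$
In (4) the power series $f/A$ has constant term one, so $\|f\|\ge1$. Hence
$$
v_0\ge v_1\ge\cdots\ge1,\qquad v_n=1\ \text{ and }\ A_n=A\quad\text{for }n\ge\delta. \tag{6}
$$

### 2.2 Minors of the kernel

We need three standard properties of Schur polynomials.

**Lemma 2.1** ([17, Sections I.4 and I.5]).

(a) If $\lambda$ and $\nu$ have at most $n$ parts, then $s_{\lambda/\nu}=\det[h_{\lambda_a-\nu_b-a+b}]_{a,b=1}^n$. This number is positive if $0\le\lambda'_c-\nu'_c\le\delta$ for all $c$, and is zero otherwise.

(b) $\sum_\lambda s_\lambda^2=\prod_{i,j=1}^\delta(1-x_ix_j)^{-1}$.

(c) $A(r)s_\kappa=\sum_\lambda r^{|\lambda|-|\kappa|}s_\lambda$, where the sum is over all $\lambda$ with $\lambda'_1\ge\kappa'_1\ge\lambda'_2\ge\kappa'_2\ge\cdots$.

The next statement is a counterpart, for $\mathcal K$, of the known description of the positive minors of totally positive band matrices [9].

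**Proposition 2.1.** Let $I,J\subset\mathbb N$ have $n$ elements each. Let $\bar\imath_1<\bar\imath_2<\cdots$ and $\bar\jmath_1<\bar\jmath_2<\cdots$ list $\mathbb N\setminus I$ and $\mathbb N\setminus J$. Then $\det\mathcal K[I,J]\ge0$, with strict inequality if and only if $|\bar\imath_c-\bar\jmath_c|\le\delta$ for all $c$.

*Proof.* To $I=\{i_1>\dots>i_n\}$ associate the partition $\lambda(I)_a=i_a-(n+1-a)$. This is a bijection onto the partitions with at most $n$ parts. The part $\lambda(I)_a$ counts the elements of $\mathbb N\setminus I$ below $i_a$. Thus $\lambda(I)'_c$ counts the elements of $I$ above $\bar\imath_c$, that is,
$$\lambda(I)'_c=n+c-\bar\imath_c.$$
By Lemma 2.1(a), $\det\mathcal H[N,I]=s_{\lambda(N)/\lambda(I)}$ for every set $N$ of $n$ rows. The columns of $\mathcal H$ are square summable, so the Cauchy–Binet formula gives
$$
\det(\mathcal H^\top\mathcal H)[I,J]=\sum_{\ell(\lambda)\le n}s_{\lambda/\lambda(I)}\,s_{\lambda/\lambda(J)}.
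$$
All terms are nonnegative. A positive term forces $|\lambda(I)'_c-\lambda(J)'_c|\le\delta$ for all $c$. Conversely, under this condition the term with $\lambda'_c=\max(\lambda(I)'_c,\lambda(J)'_c)$ is positive. The claim follows from (2). ∎

Taking $I=J=\{1,\dots,n\}$ in the last display, we obtain
$$
d_n=\sum_{\ell(\lambda)\le n}s_\lambda^2,\qquad\text{and}\qquad d_n=\prod_{i,j=1}^\delta(1-x_ix_j)^{-1}\quad\text{for }n\ge\delta. \tag{7}
$$
Moreover, by (3) and Cramer's rule, $\Gamma_{n+1}^{-1}$ has nonnegative entries. So $A_n$ has nonnegative coefficients, and (5) and (6) give
$$
k_n\ge0,\qquad 0<A_n(r)\le A(r)\quad\text{for }r\ge0. \tag{8}
$$

## 3 Closed form factorization of the inverse

The marginal likelihood algorithm of [3], also used in [29], needs $\det K$ and a matrix $L$ with $K^{-1}=LL^\top$. It does not require $L$ to be triangular. Both are explicit at every order, thanks to the classical Takenaka–Malmquist basis; see [20].

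**Proposition 3.1.** Let $T\ge\delta$. Define $V_s(z)=z^{s-1}A(z)$ for $1\le s\le T-\delta$, and
$$
V_{T-\delta+j}(z)=z^{T-\delta}\sqrt{1-x_j^2}\,\prod_{i<j}(z+x_i)\prod_{i>j}(1+x_iz),\qquad 1\le j\le\delta .
$$
Let $[L]_{t,s}$ be $(-1)^{t-s}\beta^{-t/2}$ times the coefficient of $z^{t-1}$ in $V_s$. Then $L$ has bandwidth at most $\delta$, and
$$
K^{-1}=LL^\top,\qquad \det K=\beta^{T(T+1)/2}\prod_{i,j=1}^\delta(1-\alpha_i\alpha_j\beta)^{-1}.
$$
The same rule applied to $V_s=z^{s-1}A_{T-s}/\sqrt{v_{T-s}}$ gives the Cholesky factor of $K^{-1}$.

*Proof.* Each $V_s/A$ has the form $g(z)\sqrt{1-\xi^2}/(1+\xi z)$, where $g$ is a Blaschke product and $\xi\in\{0,x_1,\dots,x_\delta\}$. It therefore has mean square one on the unit circle. For $s'>s$, the function $V_{s'}/(Ag)$ is analytic in the closed disc and vanishes at $-\xi$. Cauchy's formula then gives $\langle V_{s'},V_s\rangle=0$.

Hence the coefficient matrix $V$ satisfies $V^\top\Gamma_TV=I$, that is, $\Gamma_T^{-1}=VV^\top$. The two formulas follow from (3) and (7). The second family is orthonormal because $A_n\perp z,\dots,z^n$, and it yields a lower triangular $L$ with positive diagonal. ∎

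For TC$\delta$ the last $\delta$ columns of the Cholesky factor are explicit too. Put $\rho=\sqrt\beta$. For $0\le n<\delta$ let
$$
Q_n(z)=(1+\rho z)^n\sum_{\lambda_1\le n,\ \ell(\lambda)\le\delta-n}s_\lambda(\rho,\dots,\rho)\;s_\lambda\Big(\rho,\dots,\rho,\frac{z+\rho}{1+\rho z}\Big),
$$
where each Schur polynomial has $\delta-n$ arguments. Since $s_\lambda$ has degree at most $\lambda_1$ in each argument, $Q_n$ is a polynomial in $z$ and $\rho$ with nonnegative integer coefficients. Set $Q_\delta=A$.

**Proposition 3.2.** For TC$\delta$ and $0\le n<\delta$,
$$
A_n=\frac{Q_n}{Q_n(0)},\qquad v_n=(1-\beta)^{2n+1-2\delta}\,\frac{Q_{n+1}(0)}{Q_n(0)} .
$$

*Proof.* It suffices to prove $d_nA_n=(1-\beta)^{n^2-2\delta n}Q_n$ for $0\le n\le\delta$. This is clear for $n=0$, and follows from (7) for $n=\delta$. For the other values we use Heine's formula [27],
$$
d_nA_n(z)=\frac1{n!}\int\prod_{j<k}|u_j-u_k|^2\prod_{j=1}^n\frac{1-zu_j}{|1+\rho u_j|^{2\delta}}\,\frac{|du_j|}{2\pi},
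$$
where each $u_j$ runs over the unit circle. Substitute $u_j=-(\zeta_j+\rho)/(1+\rho\zeta_j)$ and put $\xi=(z+\rho)/(1+\rho z)$. Then
$$
1+\rho u_j=\frac{1-\beta}{1+\rho\zeta_j},\qquad 1-zu_j=\frac{(1+\rho z)(1+\xi\zeta_j)}{1+\rho\zeta_j},
$$
$$
|du_j|=\frac{(1-\beta)|d\zeta_j|}{|1+\rho\zeta_j|^2},\qquad |u_j-u_k|=\frac{(1-\beta)|\zeta_j-\zeta_k|}{|1+\rho\zeta_j|\,|1+\rho\zeta_k|}.
$$
Thus $d_nA_n(z)$ equals $(1-\beta)^{n^2-2\delta n}(1+\rho z)^n$ times the $n\times n$ Toeplitz determinant with symbol
$$(1+\rho/\zeta)^{\delta-n}(1+\rho\zeta)^{\delta-n-1}(1+\xi\zeta).$$
By Gessel's identity [13], in its dual form, the $n\times n$ Toeplitz determinant with symbol $\prod_i(1+a_i/\zeta)\prod_j(1+b_j\zeta)$ is $\sum_{\lambda_1\le n}s_\lambda(a)s_\lambda(b)$. This gives the claim. ∎

For $\delta=2$ we get $Q_1=1+\beta+2\rho z$, which reproduces [29, Corollary 6.1] after normalization. For $\delta=3$,
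$$
Q_1=1+4\beta+\beta^2+3\rho(1+\beta)z,\qquad Q_2=1+\beta+\beta^2+3\rho(1+\beta)z+3\beta z^2 .
$$

## 4 Maximum entropy interpretation

Let $S\subset\mathbb N$ be a finite set of sampling times and let $K_S=\mathcal K[S]$. A *pattern* $E$ is a set of unordered pairs of distinct elements of $S$.

**Problem 1** (Extension from a pattern). Maximize $\log\det\Sigma$ over the positive definite matrices $\Sigma$ that agree with $K_S$ on the diagonal and at all pairs in $E$.

The feasible set is bounded, convex and nonempty. The objective is strictly concave, tends to $-\infty$ at singular matrices and has gradient $\Sigma^{-1}$. So there is a unique solution $\Sigma_E$, and it is the only feasible matrix whose inverse vanishes at all pairs outside $E$. This is Dempster's criterion [10].

We measure the error of the extension by the *entropy gap*
$$
\Delta(E)=\log\det\Sigma_E-\log\det K_S\ge0 .
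$$
The criterion gives $\operatorname{tr}(\Sigma_E^{-1}K_S)=|S|$. Hence $\Delta(E)=2\,\mathrm{KL}(K_S\|\Sigma_E)$, where KL is the Kullback–Leibler divergence between the centered Gaussian laws with these covariances.

**Theorem 4.1.** For every kernel (1), every finite $S\subset\mathbb N$ and every pattern $E$, the following are equivalent:

(i) $K_S$ is the solution of Problem 1;

(ii) for every pair $t<s$ of elements of $S$ with $\{t,s\}\notin E$, the set $S$ contains $\delta$ consecutive integers lying strictly between $t$ and $s$.

*Proof.* By Dempster's criterion it suffices to find the zeros of $K_S^{-1}$. For $t<s$,
$$
[K_S^{-1}]_{t,s}=\pm\frac{\det\mathcal K[S\setminus\{t\},S\setminus\{s\}]}{\det K_S}.
$$
Let $u_1<\dots<u_p$, with $p\ge0$, be the integers between $t$ and $s$ that are not in $S$. The increasing lists of the complements of $S\setminus\{t\}$ and $S\setminus\{s\}$ coincide except in $p+1$ positions. There they read $(t,u_1,\dots,u_p)$ and $(u_1,\dots,u_p,s)$.

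By Proposition 2.1, the entry vanishes if and only if two successive terms of the sequence $t,u_1,\dots,u_p,s$ differ by more than $\delta$. This happens exactly when $S$ contains $\delta$ consecutive integers strictly between $t$ and $s$. ∎

For $S=\{1,\dots,T\}$, condition (ii) says that $E$ contains every pair with $|t-s|\le\delta$. This includes [29, Theorems 6.1 and 6.2] and shows that no pair of the band can be dropped. For $\delta=1$, the pairs of successive sampling times always suffice, as found in [5] for TC. For $\delta\ge2$ the grid matters: if $S$ contains no two consecutive integers, every entry of $K_S$ must be prescribed.

## 5 Optimality of the band

When a pattern is too small for exact recovery, one may ask which pattern of a given complexity is best. The usual measure of complexity is treewidth.

A pattern is *chordal of width at most $m$* if $S$ has an ordering $t_1,\dots,t_n$ with the following property. For each $i$, the set $P_i$ of earlier elements paired with $t_i$ has at most $m$ elements, and these are all paired with each other. A pattern has *treewidth at most $m$* if it is contained in such a pattern. An example is the band $B_m$, which pairs each element of $S$ with its $m$ immediate predecessors in $S$, or with all of them if there are fewer.

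**Theorem 5.1.** Let $K_S$ be any positive definite, totally nonnegative matrix indexed by $S$, for instance a kernel (1) sampled on $S$. Let $m\ge0$.

(a) Every pattern $E$ of treewidth at most $m$ satisfies $\Delta(E)\ge\Delta(B_m)$.

(b) Let $L$ be invertible, triangular after some simultaneous permutation of its rows and columns, and with at most $m$ nonzero off-diagonal entries in each column. Then $2\,\mathrm{KL}\big(K_S\|(LL^\top)^{-1}\big)\ge\Delta(B_m)$. Equality is attained by a banded $L$.

For a Gaussian vector with covariance $K_S$, let $v(t|P)$ be the conditional variance of coordinate $t$ given the coordinates in $P$. Thus $v(t|P)=\det K_S[P\cup\{t\}]/\det K_S[P]$, and enlarging $P$ cannot increase it. The first step shows that moving a regressor toward $t$ cannot increase it either.

**Lemma 5.1.** Let $Z\subset S$ and $a,b,t\in S\setminus Z$, with $b$ strictly between $a$ and $t$. Then $v(t|Z\cup\{b\})\le v(t|Z\cup\{a\})$.

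*Proof.* Let $R$ be the conditional covariance given $Z$, and put $\epsilon_p=(-1)^{\#\{c\in Z:\,c>p\}}$. For $I,J\subset S\setminus Z$ of equal size, Schur's determinant formula gives, after sorting rows and columns,
$$
\det R[I,J]=\prod_{p\in I}\epsilon_p\prod_{q\in J}\epsilon_q\;\frac{\det K_S[Z\cup I,Z\cup J]}{\det K_S[Z]}.
$$
So the positive definite matrix $[\epsilon_p\epsilon_qR_{p,q}]$ is totally nonnegative, and its correlation coefficients $\varrho_{pq}$ lie in $[0,1]$. Its minor with rows $\{a,b\}$ and columns $\{b,t\}$ gives $\varrho_{at}\le\varrho_{ab}\varrho_{bt}\le\varrho_{bt}$. The claim follows because $v(t|Z\cup\{p\})=R_{t,t}(1-\varrho_{pt}^2)$. ∎

For $U\subset S$ define
$$
\Psi(U)=\sum_{p\in U}\log v\big(p\,\big|\,\text{the (at most) $m$ immediate predecessors of $p$ in $U$}\big).
$$
The second step controls $\Psi$ when a point is inserted at an arbitrary position.

**Lemma 5.2.** If $t\in S\setminus U$, $P\subset U$ and $|P|\le m$, then $\Psi(U\cup\{t\})\le\Psi(U)+\log v(t|P)$.

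*Proof.* For $m=0$ equality holds. If $|U|\le m$, then $\Psi(U)$ and $\Psi(U\cup\{t\})$ are the log-determinants of the corresponding submatrices. Their difference is $\log v(t|U)\le\log v(t|P)$. Assume now $|U|>m\ge1$.

Call a set of successive elements of $W\subset S$ a *block* of $W$. Let $Y$ be a block with $m$ or $m+1$ elements. For $p\in W\setminus Y$, let $N_W(p)$ be the $m$ elements of $W$ nearest to $p$ on the side where $Y$ lies. We claim that
$$
\Psi(W)=\log\det K_S[Y]+\sum_{p\in W\setminus Y}\log v(p|N_W(p)). \tag{9}
$$
If $Y$ consists of the first $m$ elements of $W$, this is the definition of $\Psi$. The right side is unchanged when a block $Y$ of size $m$ is extended by an adjacent element $p$ on either side, because then $N_W(p)=Y$. Such extensions and their inverses connect all blocks of size $m$ or $m+1$, which proves (9).

Enlarge $P$ within $U$ until $|P|=m$. While some $b\in U\setminus P$ lies between $t$ and some $a\in P$, replace $a$ by $b$. This process ends, since $\sum_{p\in P}|p-t|$ decreases. By Lemma 5.1 it never increases $v(t|P)$. We may therefore assume that $P$ is a block of $U$ and that $P\cup\{t\}$ is a block of $U'=U\cup\{t\}$. Applying (9) to these two blocks gives
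$$
\Psi(U')-\Psi(U)=\log v(t|P)+\sum_{p\in U\setminus P}\log\frac{v(p|N_{U'}(p))}{v(p|N_U(p))}.
$$
For each $p$ in the sum, either $N_{U'}(p)=N_U(p)$, or $N_{U'}(p)$ is obtained from $N_U(p)$ by replacing the element farthest from $p$ with $t$. In the second case $t$ lies between that element and $p$. By Lemma 5.1, every term of the sum is nonpositive. ∎

*Proof of Theorem 5.1.* Take any ordering $t_1,\dots,t_n$ of $S$ and any sets $P_i\subset\{t_1,\dots,t_{i-1}\}$ with $|P_i|\le m$. Inserting the points one at a time and using Lemma 5.2, we obtain
$$
\Psi(S)\le\sum_{i=1}^n\log v(t_i|P_i). \tag{10}
$$

(a) Enlarging $E$ cannot increase $\Delta(E)$. So we may assume that $E$ is chordal of width at most $m$, with ordering $t_i$ and sets $P_i$. For such a pattern,
$$
\log\det\Sigma_E=\sum_i\log v(t_i|P_i). \tag{11}
$$
This is standard (see [14] for chordal completions), and the argument is short. In any feasible $\Sigma$ the covariance on $P_i\cup\{t_i\}$ is prescribed. So the variance of $t_i$ given all earlier coordinates is at most $v(t_i|P_i)$, which gives "$\le$". For equality, generate each coordinate in turn by its prescribed regression on $P_i$ plus independent noise of variance $v(t_i|P_i)$. The resulting covariance is feasible, by induction on $i$.

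For $B_m$ in the natural order, the right side of (11) is $\Psi(S)$. Hence (10) proves (a).

(b) Let $P_t$ be the off-diagonal support of column $t$ of $L$. By triangularity, $S$ has an ordering in which every $P_t$ precedes $t$. We have
$$
2\,\mathrm{KL}\big(K_S\|(LL^\top)^{-1}\big)+\log\det K_S=\sum_{t}\Big([L^\top K_SL]_{t,t}-1-\log [L]_{t,t}^2\Big).
$$
Now $[L^\top K_SL]_{t,t}\ge[L]_{t,t}^2\,v(t|P_t)$, and $c-1\ge\log c$ for $c>0$. So term $t$ is at least $\log v(t|P_t)$, as in [25], and (10) gives the inequality. Equality holds when column $t$ represents the normalized residual of the regression of $t$ on its (at most) $m$ immediate predecessors. ∎

**Remark 1.** Theorem 5.1 also covers the stable spline kernel $\int_0^1(\gamma^t-u)_+(\gamma^s-u)_+\,du$, $0<\gamma<1$. Indeed, $(c-u)_+$ is a totally nonnegative kernel, and this property is preserved by composition [16].

**Remark 2.** Problem 1 is invariant under changes of sign of the coordinates. So Theorems 4.1 and 5.1, and the estimates of Section 6, also hold for the high frequency kernels $(-1)^{t-s}[\mathcal K]_{t,s}$ of [29]. Mixed signs among the $\alpha_i$ cannot be allowed. If $\delta=2$ and $\alpha_2=-\alpha_1$, the odd and even samples form two independent Markov chains. The pairs $\{t,t+2\}$ then give exact recovery with treewidth one, while $B_1$ does not.

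## 6 Entropy gap of a narrow band

In this section $S=\{1,\dots,T\}$ with $T\ge\delta$. By (3), the variance of coordinate $t$ given its $n$ immediate predecessors is $\beta^tv_n$. Therefore (11) and (6) give
$$
\Delta(B_m)=\sum_{n=m+1}^{T-1}\log\frac{v_m}{v_n},\qquad (T-\delta)\log v_m\le\Delta(B_m)\le T\log v_m. \tag{12}
$$
Thus $\log v_m$ is the entropy gap per sample as $T\to\infty$. By Theorem 5.1, it is the least possible one at treewidth $m$. To estimate it, define
$$
\mu=\sum_{i=1}^\delta\frac{2x_i}{1+x_i},\qquad M(r)=\frac{A(r)}{A(1/r)} .
$$
Note that $\mu<\delta$. We begin with bands wider than $\mu-1$.

**Proposition 6.1.** If $r>1$ and $r^{m+1}>M(r)$, then
$$
v_m-1\le\frac{1-r^{-2}}{r^{2m+2}M(r)^{-2}-1}. \tag{13}
$$
In particular, $v_m\le1+1/(m+1-\mu)$ whenever $m+1>\mu$.

*Proof.* Draw a partition $\kappa$ with probability $s_\kappa^2/d_\delta$, and let $\ell$ be its number of parts. By (7), $\mathbb P(\ell\le n)=d_n/d_\delta$. We first show that
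$$
\mathbb E\,r^{2\ell}\le M(r)^2\qquad(r\ge1). \tag{14}
$$
This inequality is not new in substance: it comes from Rains's identity [23], whose use for tail bounds is developed in [11]. We include a direct proof by the standard reflection of interlacing partitions.

Two applications of Lemma 2.1(c) give
$$
A(r)^2d_\delta=\sum_{\lambda,\nu}s_\lambda s_\nu\sum_\kappa r^{|\lambda|+|\nu|-2|\kappa|},
$$
where the inner sum is over the $\kappa$ such that
$$\max(\lambda'_{c+1},\nu'_{c+1})\le\kappa'_c\le\min(\lambda'_c,\nu'_c)\quad\text{for all }c.$$
Reflecting each $\kappa'_c$ in its interval defines an involution $\kappa\mapsto\hat\kappa$ of this range. It satisfies
$$
|\kappa|+|\hat\kappa|=|\lambda|+|\nu|-\max(\lambda'_1,\nu'_1)\le|\lambda|+|\nu|-\ell(\hat\kappa).
$$
Hence $|\lambda|+|\nu|-2|\kappa|\ge2\ell(\hat\kappa)-(|\lambda|+|\nu|-2|\hat\kappa|)$. Summing over $\lambda$ and $\nu$ by Lemma 2.1(c), now at $1/r$, we get
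$$A(r)^2d_\delta\ge A(1/r)^2\sum_{\hat\kappa}r^{2\ell(\hat\kappa)}s_{\hat\kappa}^2,$$
which is (14).

Next, write $v=v_m$; we may assume $v>1$. For $1\le j\le m+1$, (6) gives
$$
\mathbb P(\ell\le m+1-j)\le\frac{d_{m+1-j}}{d_{m+1}}=\frac1{v_{m+1-j}\cdots v_m}\le v^{-j}.
$$
For larger $j$ the probability is zero. So $m+1-\ell$ is stochastically dominated by a geometric variable $G$ with $\mathbb P(G\ge j)=v^{-j}$ for $j\ge0$. Consequently
$$
M(r)^2\ge r^{2m+2}\,\mathbb E\,r^{-2G}=r^{2m+2}\,\frac{v-1}{v-r^{-2}},
$$
which rearranges to (13). Since $M(1)=1$ and $M'(1)=\mu$, the last claim follows by letting $r\downarrow1$. ∎

We can now treat all bandwidths at once. For $0<\gamma\le1$ put
$$
C(\gamma)=\prod_{i=1}^\delta\left(\frac{2}{1-x_i+\sqrt{(1-x_i)^2+4\gamma^2x_i}}\right)^{2},\qquad 
\Lambda_m=\max_{0<\gamma\le1}\gamma^{2m+1}C(\gamma).
$$

**Theorem 6.1.** For every kernel (1) and every $m\ge0$,
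$$
\tfrac12\Lambda_m\le v_m\le12\,\Lambda_m .
$$
More precisely, the lower bound holds in the form
$$
v_m\ge\frac{\gamma^{2m+1}C(\gamma)}{1+\sqrt{1-\gamma^2}}\qquad(0<\gamma\le1). \tag{15}
$$

*Proof.* The family of weights $|A|^{-2}$ is closed under a rescaling of the frequency variable. We use this rescaling to reduce the upper bound to the range of Proposition 6.1. The lower bound is a geometric mean argument of Szegő type.

*Step 1: rescaling.* Put $y=\cos(\vartheta/2)$. Then $|A(e^{\mathrm i\vartheta})|^{-2}=w(y)$, where
$$w(y)=\prod_i\big((1-x_i)^2+4x_iy^2\big)^{-1}.$$
Let $\omega_\gamma$ be the probability measure $dy/(\pi\sqrt{\gamma^2-y^2})$ on $(-\gamma,\gamma)$. The image of $d\vartheta/2\pi$ is $\omega_1$.

Given $\gamma$, define $\tilde x_i\in(0,1)$ by $\gamma^2(1-\tilde x_i)^2/\tilde x_i=(1-x_i)^2/x_i$. A tilde marks the objects built from $\tilde x$ instead of $x$. With $c_i=\gamma^2x_i/\tilde x_i$,
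$$
(1-x_i)^2+4x_i\gamma^2y^2=c_i\big((1-\tilde x_i)^2+4\tilde x_iy^2\big).
$$
Take square roots at $y=0$ and at $y=1$. Adding the two identities shows that $\prod_ic_i^{-1}=C(\gamma)$. Dividing them gives the second formula below:
$$
w(\gamma y)=C(\gamma)\tilde w(y),\qquad q_i:=\frac{1-\tilde x_i}{1+\tilde x_i}=\frac{1-x_i}{\sqrt{(1-x_i)^2+4\gamma^2x_i}}. \tag{16}
$$
Thus $\tilde\mu=\sum_i(1-q_i)$ increases continuously from $0$ to $\mu$ as $\gamma$ goes from $0$ to $1$. Differentiation gives
$$
\gamma\frac{d}{d\gamma}\log C(\gamma)=-2\tilde\mu,\qquad \gamma\frac{d\tilde\mu}{d\gamma}=\sum_iq_i(1-q_i^2),\qquad C(1)=1. \tag{17}
$$

*Step 2: lower bound.* Write $\mathrm{GM}_\gamma(f)=\exp\int\log|f|\,d\omega_\gamma$. For $c\in\mathbb C$, Jensen's formula gives
$$
\mathrm{GM}_\gamma(y-c)=\tfrac\gamma2\,\chi(c/\gamma),\qquad \chi(c)=\max_\pm\big|c\pm\sqrt{c^2-1}\big| .
$$
The sublevel sets of $\chi$ are filled ellipses centered at the origin, so $\chi(c/\gamma)\ge\chi(c)$. Hence $\mathrm{GM}_\gamma(F)\ge\gamma^{2m}\mathrm{GM}_1(F)$ for every polynomial $F$ of degree at most $2m$.

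The function $F(y)=|A_m(e^{\mathrm i\vartheta})|^2$ is such a polynomial. Both $A_m$ and $\tilde A$ equal one at the origin and have no zeros in the disc, so $\mathrm{GM}_1(F)=\mathrm{GM}_1(\tilde w)=1$. By (16), $\mathrm{GM}_\gamma(w)=C(\gamma)$. Also
$$
\mathrm{GM}_\gamma(\gamma^2-y^2)=\frac{\gamma^2}4,\qquad \mathrm{GM}_\gamma(1-y^2)=\frac{(1+\sqrt{1-\gamma^2})^2}{4}.
$$
Restricting the integral to $(-\gamma,\gamma)$ and comparing arithmetic and geometric means, we obtain
$$
v_m=\int Fw\,d\omega_1\ge\int Fw\sqrt{\frac{\gamma^2-y^2}{1-y^2}}\,d\omega_\gamma\ge\frac{\gamma^{2m+1}C(\gamma)}{1+\sqrt{1-\gamma^2}} .
$$

*Step 3: a trial polynomial.* If $\mu\le m+\frac12$, Proposition 6.1 gives $v_m\le3\le3\Lambda_m$. Otherwise choose $\gamma<1$ with $\tilde\mu=m+\frac12$. Then $\tilde v_m\le3$ by the same proposition. Define
$$
b(z)=\frac{\tilde A_m(z)+z^m\tilde A_m(1/z)}{1+\tilde k_m},
$$
where $\tilde k_0=1$. This polynomial is palindromic of degree $m$, and $b(0)=1$. In the inner product defined by $\tilde A$, each summand of the numerator has squared norm $\tilde v_m$. Their inner product is $\tilde k_m\tilde v_m$, since $\tilde A_m\perp z,\dots,z^m$. By (8), the squared norm of $b$ is therefore $2\tilde v_m/(1+\tilde k_m)\le6$.

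The relation
$$z^{-m/2}b(z)=p\big((z^{1/2}+z^{-1/2})/2\big)$$
is a bijection between the real palindromic $b$ of degree $m$ with $b(0)=1$ and the real polynomials $p$ with leading term $2^my^m$ and the parity of $m$. Let $p$ correspond to our $b$. Then $\gamma^mp(y/\gamma)$ is of the same type, so it corresponds to a polynomial admissible in (4). With the even function $\varphi=p^2\tilde w$, (16) gives
$$
v_m\le\gamma^{2m}C(\gamma)\int_{-1}^1\varphi(y/\gamma)\,d\omega_1(y). \tag{18}
$$
On $(-\gamma,\gamma)$ we have $d\omega_1\le\gamma\,d\omega_\gamma$. This interval thus contributes at most $\gamma\int\varphi\,d\omega_1\le6\gamma$ to the integral in (18).

*Step 4: the range $|y|>\gamma$.* Let $u>0$ and $r=e^{2u}$. Then
$$p(\cosh u)=r^{m/2}b(1/r),\qquad \tilde w(\cosh u)=\frac1{\tilde A(r)\tilde A(1/r)}.$$
The function $z^m\tilde A_m(1/z)/\tilde A_m(z)$ is analytic in the closed disc and has modulus one on the circle. So it is bounded by one in the disc. Together with (8), this gives $0<b(1/r)\le2\tilde A(1/r)$, and hence
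$$
\varphi(\cosh u)\le4\,r^m/\tilde M(r).
$$
Using $\sum_iq_i=\delta-m-\frac12$, we compute
$$
\begin{aligned}
\frac{d}{du}\log\frac{r^m}{\tilde M(r)}
&=2\Big(m-\delta+\sum_i\frac{q_i}{1+(1-q_i^2)\sinh^2u}\Big)\\
&\le-1-2\tanh^2u\sum_iq_i(1-q_i^2).
\end{aligned}
$$
The number $\sum_iq_i$ is at distance $\frac12$ from the integers, so $\sum_i\min(q_i,1-q_i)\ge\frac12$. Since $q(1-q^2)\ge\frac34\min(q,1-q)$ on $[0,1]$, we get $\sum_iq_i(1-q_i^2)\ge\frac38$. The derivative is therefore at most
$$-1-\tfrac34\tanh^2u\le-\tfrac32\tanh u.$$
Integrating from $u=0$ gives $\varphi(\cosh u)\le4(\cosh u)^{-3/2}$. So the range $\gamma<|y|<1$ contributes to the integral in (18) at most
$$
\frac8\pi\int_\gamma^1\Big(\frac\gamma y\Big)^{3/2}\frac{dy}{\sqrt{1-y}}=\frac{16}{\pi}\,\gamma\sqrt{1-\gamma}.
$$
Altogether, $v_m\le(6+16/\pi)\,\gamma^{2m+1}C(\gamma)\le12\Lambda_m$. ∎

By (17), $\Lambda_m=1$ if $m+\frac12\ge\mu$. Otherwise the maximum is attained where $\tilde\mu=m+\frac12$. For TC$\delta$ this equation can be solved. With $\rho=\sqrt\beta$ and $q=1-(m+\frac12)/\delta$,
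$$
\Lambda_m=\left(\frac{(1-\rho)^2(1-q^2)}{4\rho q^2}\right)^{m+1/2}\left(\frac{2q}{(1-\rho)(1+q)}\right)^{2\delta}\qquad\text{if } m+\tfrac12<\frac{2\rho\delta}{1+\rho}.
$$

We close by showing that $\mu$ is the threshold for approximate recovery.

**Corollary 6.1.** Let $T\ge2\delta$ and $0<\varepsilon\le1$. Let $m_\varepsilon$ be the least treewidth of a pattern $E$ with $\Delta(E)\le\varepsilon$. For every kernel (1), this minimum is attained by a band, and
$$
\mu-2\delta^{1/3}-\tfrac12\;<\;m_\varepsilon\;\le\;\mu+\delta^{1/3}\log^{2/3}(1+T/\varepsilon).
$$
In particular, for TC$\delta$ and DC$\delta$ with fixed $\beta$,
$$
\frac{m_\varepsilon}{\delta}\longrightarrow\frac{2\sqrt\beta}{1+\sqrt\beta}<1\qquad\text{as }\delta\to\infty\text{ with }\log(T/\varepsilon)=o(\delta).
$$

*Proof.* By Theorem 5.1 it suffices to consider bands.

For the upper bound, the third derivative of $u\mapsto\log(1+x_ie^u)$ has modulus at most $\frac14$. Taylor's formula then gives $\log M(e^u)\le\mu u+\delta u^3/12$ for $u\ge0$. Let $m$ be the integer part of the claimed upper bound. Put $\sigma=m+1-\mu>0$, $u=2\sqrt{\sigma/\delta}$ and $r=e^u$. Then
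$$
\log\big(r^{2m+2}M(r)^{-2}\big)\ge2\sigma u-\frac{\delta u^3}6=\frac{8\sigma^{3/2}}{3\sqrt\delta}\ge\log(1+T/\varepsilon).
$$
By (13), $\log v_m\le v_m-1\le\varepsilon/T$. So $\Delta(B_m)\le\varepsilon$ by (12).

For the lower bound, suppose that $\sigma=\mu-m-\frac12\ge2\delta^{1/3}$. Put $u=2\sigma/\delta$ and $\gamma=e^{-u}$. Since $\sum_iq_i(1-q_i^2)\le\delta/2$, integrating (17) gives
$$\log\big(\gamma^{2m+1}C(\gamma)\big)\ge2\sigma u-\frac{\delta u^2}2=\frac{2\sigma^2}\delta.$$
Moreover,
$$\log\big(1+\sqrt{1-\gamma^2}\big)\le\sqrt{2u}=2\sqrt{\sigma/\delta}\le\sigma^2/\delta,$$
because $\sigma^3\ge4\delta$. By (15), $\log v_m\ge\sigma^2/\delta$. Then (12) yields $\Delta(B_m)\ge\sigma^2\ge4>\varepsilon$.

Finally, for TC$\delta$ and DC$\delta$ the number $\mu$ differs from $2\delta\sqrt\beta/(1+\sqrt\beta)$ by less than one. ∎

## 7 Conclusions

The maximum entropy property of the second-order TC and DC kernels extends to all orders in a sharp form. On any grid, the entries that must be prescribed are exactly those whose indices are not separated by $\delta$ consecutive integers of the grid. When the treewidth is limited, the band is the best pattern. On a uniform grid its entropy gap per sample is $\log\Lambda_m$ up to an absolute constant, and it becomes negligible near the bandwidth $\mu<\delta$. The determinant and a banded factor of the inverse are explicit at every order.

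Two questions remain open. We have not compared patterns with a given number of entries and unrestricted treewidth. We have also not determined the second-order term in Corollary 6.1.
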